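# CTL Satisfiability with AF Alone Is EXP-Complete: Operator Fragments, Fairness and Optimal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability of CTL is shown to be EXP-complete when AF and its dual EG are the only temporal operators and their nesting is unbounded. The published PSPACE upper bound for this fragment therefore fails unless PSPACE = EXP. We prove that it does hold for every fixed temporal depth. The corrected classification is then extended to all operator sets and all depths of CTL with fairness operators, where two fragments change from PSPACE- to EXP-complete between depth two and three. Finally, two open optimal model sizes are determined for formulas of length $n$ over the standard connectives: $2^{\Theta(\sqrt{n\log n})}$ for AX, and $\Theta(n^2/\log^2 n)$ for AF at depth one.

## 1 Introduction

**Background.** Satisfiability of the branching time logic CTL is EXP-complete [FL79, EH85]. It remains so when the fairness operators "infinitely often" and "almost always" are added [EH86, Web09]. Meier et al. [MMTV09] began a systematic search for easier fragments, restricting both the temporal operators and the Boolean connectives. See [BCGM26] for a recent survey of such classifications.

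Lück [Lüc15] added temporal depth and model size to this picture. His main theorem states that the operator sets $\{\mathsf{AX}\}$, $\{\mathsf{AG}\}$, $\{\mathsf{AF}\}$ and $\{\mathsf{AF},\mathsf{AX}\}$ are PSPACE-complete and that all others are EXP-complete. It also states that, apart from $\{\mathsf{AX}\}$, depth two is always as hard as unbounded depth. He proposed extending this principle to the fairness operators. He also left two model sizes open: between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$ for $\mathsf{AX}$, and between $\Omega(n^2/\log^2 n)$ and $O(n^2)$ for $\mathsf{AF}$ at depth one.

**Contribution.** We raise the lower bound for $\mathsf{AF}$ at unbounded depth from PSPACE to EXP. Thus this single operator, with its dual, is as hard as full CTL. Unless PSPACE = EXP, this contradicts both the PSPACE upper bound and the depth-two principle of [Lüc15] for $\{\mathsf{AF}\}$ and $\{\mathsf{AF},\mathsf{AX}\}$. Remark 8 locates the gap in the earlier proof. A new algorithm recovers membership in PSPACE for every fixed depth.

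We then classify all operator fragments of CTL with fairness, at every temporal depth (Theorem 21). The upper bounds hold for every finite set of Boolean connectives, and the lower bounds for every such set that can express $x\wedge\neg y$. Lastly, we close both gaps in model size for the standard connectives.

Section 2 fixes notation and lists the known results that we use. Section 3 treats the operator fragments, and Section 4 treats depth one. Section 5 transfers the lower bounds to other connectives, and Section 6 assembles the classification.

## 2 Preliminaries

Logarithms are to base 2, and hardness refers to logspace reductions. For a tuple $\vec x$ of propositions, $\mathrm{Lit}(\vec x)$ is the set of its literals.

### Syntax and semantics

A *base* is a finite set $C$ of Boolean functions, and $[C]$ is the clone it generates. The clone $\mathsf S_1$ is generated by $x\wedge\neg y$. We consider the operators

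$$\mathsf{TL}=\{\mathsf{AX},\mathsf{AF},\mathsf{AG},\mathsf{AU},\mathsf{AR},\mathsf{AF}^\infty,\mathsf{AG}^\infty\}$$

and their respective duals $\mathsf{EX},\mathsf{EG},\mathsf{EF},\mathsf{ER},\mathsf{EU},\mathsf{EG}^\infty,\mathsf{EF}^\infty$. They are interpreted as usual on serial Kripke structures. The *fairness operators* are those containing $\mathsf F^\infty$ ("at infinitely many positions") or $\mathsf G^\infty$ ("at all but finitely many positions"). Every operator adds one to the temporal depth.

Following [Lüc15], $\mathcal B_k(C,T)$ is the set of formulas of depth at most $k$ built from propositions, connectives in $C$, and operators in $T\subseteq\mathsf{TL}$ or their duals. We omit $k$ if $k=\infty$, and $C$ if $C=\{\wedge,\vee,\neg\}$. Formulas of depth at most one are *flat*.

The length of a formula is its number of symbols, where a proposition counts as one. A fragment has *optimal model size* $\Theta(f)$ if all its satisfiable formulas of length $n$ have models with $O(f(n))$ worlds, and for infinitely many $n$ some of them need $\Omega(f(n))$ worlds. Optimal model size $2^{\Theta(f)}$ is defined likewise.

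We call $\mathsf{AF}\chi$ *pending* in a world if it is true there while $\chi$ is false. A pending formula is true in all successors of that world.

### Known results

**Theorem 1.** For every base $C$, each satisfiable formula of $\mathcal B(C,\mathsf{TL})$ has a finite model, and $\mathrm{SAT}(\mathcal B(C,\mathsf{TL}))\in\mathrm{EXP}$.

Finite models exist even for CTL\*; see [FLL13]. The EXP bound for the standard base is contained in [Web09, Thm. 3.4]. It extends to any base by naming all subformulas under one $\mathsf{AG}$, as in [Lüc15, Sect. 5].

**Theorem 2.**

1. $\mathrm{SAT}(\mathcal B_2(T))$ is PSPACE-hard if $T$ contains $\mathsf{AF}$ or $\mathsf{AG}$. It is EXP-hard if $T$ contains $\mathsf{AU}$, $\mathsf{AR}$, $\{\mathsf{AG},\mathsf{AX}\}$ or $\{\mathsf{AG},\mathsf{AF}\}$ [Lüc15].
2. $\mathrm{SAT}(\mathcal B_k(C,\mathsf{AX}))\in\mathrm{NP}$ for every base $C$ and every $k<\infty$ [Lüc15].
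3. If $\mathsf S_1\subseteq[C]$, then propositional satisfiability over $C$ is NP-hard [Lew79], and $\mathrm{SAT}(\mathcal B(C,\mathsf{AX}))$ is PSPACE-hard [HSS10].

None of these results depends on the upper bound that we correct.

## 3 Complexity of the temporal operator fragments

All our EXP lower bounds start from one problem. Let $\rho(\vec x,s,\vec y)$ be a propositional formula with $|\vec x|=|\vec y|=n\ge1$. A set $Z\subseteq\{0,1\}^n$ is *closed* if for every $u\in Z$ and both $\sigma\in\{0,1\}$ there is $v\in Z$ with $\rho(u,\sigma,v)$. The problem CLOSED asks whether $\rho$ has a non-empty closed set.

**Lemma 3.** CLOSED is EXP-hard, even if $\rho(u,\sigma,v)$ is false whenever $u$ or $v$ is the zero vector.

*Proof.* We use EXP = APSPACE [CKS81]. Take an alternating polynomial-space machine with binary branching. Give it a step counter, so that it halts from every configuration, and encode its configurations by non-zero vectors. Let $\rho(u,\sigma,v)$ say that one of the following holds:

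- $u$ is universal and $v$ is its $\sigma$-th successor;
- $u$ is existential and $v$ is one of its successors;
- $u$ is an accepting halting configuration and $v$ is the initial configuration.

This formula is logspace-constructible. If the input is accepted, the configurations from which the machine accepts form a non-empty closed set. Conversely, the machine accepts from every member of a closed set, by induction on the number of remaining steps. A non-empty closed set contains a halting configuration, and hence the initial one. ∎

### 3.1 The AF fragment

Without $\mathsf{AG}$, an invariant can be imposed only along single paths, by means of $\mathsf{EG}$. Every branching of a computation needs a new $\mathsf{EG}$ to be started. A pending $\mathsf{AF}$ can start one on every branch, but it is used up in doing so.

We obtain exponentially many branchings by doubling, in the spirit of the formula-sharing trick of [SM73]. A formula $\Psi_{j+1}$ will trigger its only occurrence of $\Psi_j$ twice. The first time is on its own $\mathsf{EG}$-path. At that moment the path has already issued a new pending $\mathsf{AF}$. This formula travels down all branches created by $\Psi_j$ and triggers $\Psi_j$ again at their ends.

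**Theorem 4.** $\mathrm{SAT}(\mathcal B(\mathsf{AF}))$ is EXP-hard.

*Proof.* Let $\rho$ be an instance of CLOSED. Put $q_j=4^{j+1}$ and $N=q_n$. A *time* is a number in $\{0,\dots,2N-1\}$, written in binary and incremented modulo $2N$. For $0\le j\le n$ let

$$\Lambda_j=\Big\{\sum_{j\le i<n}e_iq_i \;\Big|\; e_i\in\{1,2\}\Big\},$$

so that $\Lambda_n=\{0\}$. Every $t\in\Lambda_j$ is a multiple of $q_j$ with $t+q_j\le N$. For $j<n$ and $q=q_j$, define the sets of times

$$\begin{aligned}
S_j&=\{t\mid t\bmod 4q\in\{0,q\}\},\\
W_j&=\{t\mid t\bmod 4q\in\{0\}\cup[q,2q]\},\\
W'_j&=\{t\mid t\bmod 4q\in[0,q]\cup\{2q\}\}.
\end{aligned}$$

Below, $W$ ranges over all $W_j$ and $W'_j$. A *window* of $W$ is a maximal interval contained in $W$.

A *state* is a triple $(t,u,s)$ of a time, a vector $u\in\{0,1\}^n$ and a bit. Let $\delta((t,u,s),(t',u',s'))$ say that $t'=t+1$, that $\rho(u,s',u')$ holds if $t\in\Lambda_0$, and that $u'=u$ if $t\notin\Lambda_0$.

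We use two *registers* $\vec z^{\,0},\vec z^{\,1}$ of propositions, each holding a state, and two further propositions $b,d$. Put $c_0=\neg b$ and $c_1=b$. The state of a world $w$ satisfying $c_r$ is the content of $\vec z^{\,r}$, and we write $t(w),u(w)$ for its first two components. A bracket $[P]$ denotes a propositional formula saying that the state has property $P$. Let $\kappa$ be the conjunction of

$$\begin{aligned}
\kappa_1&=\bigwedge_{r\in\{0,1\}}\big(c_r\to\delta(\vec z^{\,1-r},\vec z^{\,r})\big),\\
\kappa_2&=\bigwedge_{r\in\{0,1\}}\ \bigwedge_{\ell\in\mathrm{Lit}(\vec z^{\,r})}\big(\ell\leftrightarrow\mathsf{AF}(\ell\wedge(c_{1-r}\vee d))\big),\\
\kappa_3&=(d\leftrightarrow[t=N])\wedge\mathsf{AF}d,\\
\kappa_4&=\bigwedge_W\big(\mathsf{AF}[t\in W]\to[t\in W]\big).
\end{aligned}$$

Carrying bits along a path by pending formulas, as $\kappa_2$ does, is an idea from [Lüc15, Sect. 3.5]. Finally, define

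$$\begin{aligned}
J_W\chi&=\mathsf{AF}\Big([t\in W]\wedge\big(d\vee([t+1\notin W]\wedge\chi)\big)\Big),\\
\Psi_0&=\bigwedge_{\sigma\in\{0,1\}}\mathsf{EG}\big(\kappa\wedge([t-1\in\Lambda_0]\to[s=\sigma])\big),\\
\Psi_{j+1}&=\mathsf{EG}\big(\kappa\wedge([t\in S_j]\to J_{W_j}J_{W'_j}\Psi_j)\big),\\
\varphi&=[t=0]\wedge\Psi_n.
\end{aligned}$$

The conditions on times involve only increments, digit tests and comparisons with constants. Also, $\Psi_j$ occurs only once in $\Psi_{j+1}$. Hence $\varphi$ has polynomial length and is logspace-constructible. Its depth is $3n+2$. The next three lemmas show that $\varphi$ is satisfiable if and only if $\rho$ has a non-empty closed set. ∎

**Lemma 5.** If $\rho$ has a non-empty closed set $Z$, then $\varphi$ is satisfiable.

*Proof.* The *live* worlds are the pairs $(z',z)$ of states with $\delta(z',z)$, where $z=(t,u,s)$ satisfies $t\le N$ and $u\in Z$. With $r=t\bmod2$, such a world satisfies $c_r$, holds $z$ in register $r$, and holds $z'$ in the other register.

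If $t=N$, the world satisfies $d$ and has only a loop. If $t<N$, it satisfies $\neg d$, and its successors are all live worlds $(z,z'')$ and a private *sink*. The sink has only a loop, and it has the same valuation except that $d$ is true. Since $Z$ is closed, every live world with $t<N$ has live successors with either value of $s$.

Every live world satisfies $\kappa$. This is clear for $\kappa_1$ and $\kappa_3$. The sinks and loops give $\mathsf{AF}\alpha\to\alpha$ for every propositional $\alpha$ not containing $d$. This yields $\kappa_4$ and the implications from right to left in $\kappa_2$. For the other direction, either $c_{1-r}\vee d$ holds already, or it holds in all successors and they leave register $r$ unchanged.

Consider a live world whose time lies in a window of $W$ ending at $t^*<N$. Every path from it enters a sink during that window or reaches a live world of time $t^*$. So it satisfies $J_W\chi$ whenever $\chi$ holds in all live worlds of time $t^*$.

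We show by induction that $\Psi_j$ holds in every live world whose time is divisible by 4. For $\Psi_0$, always move to a live successor with $s=\sigma$ until time $N$. For $\Psi_{j+1}$, take any path of live worlds, and a world on it with time $t\in S_j\subseteq W_j$.

If $t=N$, then $d$ fulfils the outer $J_{W_j}$. Otherwise the window of $W_j$ ends at residue $0$ or $2q_j$ modulo $4q_j$. That time lies in a window of $W'_j$ ending at residue $q_j$ or $2q_j$, before time $N$. There $\Psi_j$ holds by induction, so two uses of the preceding paragraph give $J_{W_j}J_{W'_j}\Psi_j$.

Thus $\varphi$ holds in $((2N-1,u,0),(0,u,0))$ for any $u\in Z$. ∎

For the converse, fix an arbitrary Kripke structure. A *run* is a finite sequence of consecutive worlds, all of which satisfy $\kappa$ and have time less than $N$.

**Lemma 6.** Let $w\models\kappa$ and $t(w)<N$.

1. If a successor $w'$ of $w$ satisfies $\kappa$, then its state equals that of $w$ or is a $\delta$-successor of it.
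2. If $w\models\mathsf{EG}(\kappa\wedge\gamma)$ and $t(w)\le t'<N$, then there is a run from $w$ to time $t'$ whose worlds all satisfy $\gamma$ and $\mathsf{EG}\kappa$.
3. Let $w\models J_W\chi$, where $t(w)$ lies in a window of $W$ ending at $t^*$. On every run from $w$, the worlds of time less than $t^*$ satisfy $J_W\chi$. If the run reaches time $t^*+1$, then one of its worlds of time $t^*$ satisfies $\chi$.

*Proof.* (1) Let $w\models c_r$, and let $\ell\in\mathrm{Lit}(\vec z^{\,r})$ be true in $w$. As $w\models\neg d$, the corresponding $\mathsf{AF}$ in $\kappa_2$ is pending. So it holds in $w'$, and $\kappa_2$ gives $w'\models\ell$. Register $r$ is therefore unchanged. If $w'\models c_r$, the state is the same. Otherwise $\kappa_1$ applies.

(2) By $\kappa_3$, the witnessing path reaches time $N$. By (1), it passes through every time in between.

(3) By (1), time advances by 0 or 1 in each step of a run, and $d$ is false on it. Before time $t^*$, the argument of the $\mathsf{AF}$ in $J_W\chi$ is false, so $J_W\chi$ stays pending. If $\chi$ fails in all worlds of time $t^*$, then $J_W\chi$ still holds in the first world of time $t^*+1$. That world satisfies $\mathsf{AF}[t\in W]$ but not $[t\in W]$, contrary to $\kappa_4$. ∎

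**Lemma 7.** If $\rho$ has no non-empty closed set, then $\varphi$ is unsatisfiable.

*Proof.* Let $Z_0=\{0,1\}^n$ and $Z_{i+1}=\{u\mid\forall\sigma\,\exists v\in Z_i:\rho(u,\sigma,v)\}$. This decreasing sequence reaches a closed set within $2^n$ steps, so $Z_{2^n}=\emptyset$. Let $\mathrm{rk}(u)\in\{1,\dots,2^n\}$ be the least $i$ with $u\notin Z_i$. For every $u$ there is a $\sigma$ such that $\rho(u,\sigma,v)$ implies $\mathrm{rk}(v)<\mathrm{rk}(u)$. Write $\mathrm{rk}(w)$ for $\mathrm{rk}(u(w))$.

*Claim.* If $w\models\Psi_j$ and $t=t(w)\in\Lambda_j$, then there is a run from $w$ to a world $w'$ with

$$w'\models\mathsf{EG}\kappa,\qquad t(w')=t+q_j-1,\qquad \mathrm{rk}(w')\le\mathrm{rk}(w)-2^j .$$

For $j=n$ the last inequality is impossible, so the claim proves the lemma.

For $j=0$, choose $\sigma$ for $u(w)$ as above, and follow the corresponding conjunct of $\Psi_0$ to time $t+3$. The step from $t$ to $t+1$ lowers the rank, and the other steps preserve $u$.

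Now let $w\models\Psi_{j+1}$, $t\in\Lambda_{j+1}$ and $q=q_j$. Then $4q$ divides $t$, and $t+q,\,t+2q\in\Lambda_j$. We concatenate five runs.

*(a) From $t$ to $t+q$.* Lemma 6(2) gives a run $\pi$ from $w$ to time $t+q+1$ on which $[t\in S_j]\to J_{W_j}J_{W'_j}\Psi_j$ always holds. In particular, $w\models J_{W_j}J_{W'_j}\Psi_j$. Apply Lemma 6(3) along $\pi$ to the window $\{t\}$ of $W_j$, and then to the window $[t,t+q]$ of $W'_j$. We obtain a world $w_1$ on $\pi$ of time $t+q$ that satisfies $\Psi_j$. Since $w_1$ lies on $\pi$ and $t+q\in S_j$, we even have

$$w_1\models\Psi_j\wedge J_{W_j}J_{W'_j}\Psi_j. \tag{$*$}$$

As $[t,t+q)$ is disjoint from $\Lambda_0$, we have $u(w_1)=u(w)$.

*(b) To $t+2q-1$.* By induction there is a run from $w_1$ to a world $w_2\models\mathsf{EG}\kappa$ of time $t+2q-1$, and the rank drops by at least $2^j$. This run stays in the window $[t+q,t+2q]$ of $W_j$. By $(*)$ and Lemma 6(3), $w_2\models J_{W_j}J_{W'_j}\Psi_j$.

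*(c) To $t+2q$.* Take a run from $w_2$ to time $t+2q+1$. Apply Lemma 6(3) to the same window of $W_j$, and then to the window $\{t+2q\}$ of $W'_j$. This gives a world $w_3\models\Psi_j$ of time $t+2q$ on that run. As $t+2q-1\notin\Lambda_0$, we have $u(w_3)=u(w_2)$.

*(d) To $t+3q-1$.* By induction there is a run from $w_3$ to a world $w_4\models\mathsf{EG}\kappa$ of time $t+3q-1$, and the rank drops by at least $2^j$ again.

*(e) To $t+4q-1$.* Continue from $w_4$ by Lemma 6(2). The interval $[t+3q-1,t+4q)$ is disjoint from $\Lambda_0$, so $u$ does not change.

Altogether the rank drops by at least $2^{j+1}$. ∎

**Remark 8.** The PSPACE bound in [Lüc15, Sect. 3.4] rests on the Balloon Lemma. Its proof assumes that quasi-models can be chosen to satisfy a condition (Q7). This condition requires that, wherever $\mathsf{AF}\chi$ is labeled and $\chi$ is not, no temporal subformula of $\chi$ is labeled. The assumption fails for

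$$\mathsf{AX}\neg p\ \wedge\ \mathsf{EX}\,\mathsf{EG}\neg p\ \wedge\ \mathsf{EG}\,\mathsf{AF}\chi,\qquad \chi=p\wedge\mathsf{AX}\,\mathsf{EX}q .$$

This formula is satisfiable. Let $q$ hold everywhere and $p$ only in the root, and give the root two successors, one with a loop and one with an edge back to the root.

In any quasi-model, however, the last two conjuncts force $\chi$ to be labeled in the root. So the next world on the path for $\mathsf{EG}\,\mathsf{AF}\chi$ is labeled with $\mathsf{AF}\chi$, $\neg p$ and $\mathsf{EX}q$, which violates (Q7). Property $(*)$ exploits the same situation.

### 3.2 The AG fragment with fairness

Fairness operators on their own behave much like the modality of S4. The next reduction adapts those of [Lad77] and [Lüc15, Sect. 3.2].

**Theorem 9.** $\mathrm{SAT}(\mathcal B_2(\mathsf{AF}^\infty))$ and $\mathrm{SAT}(\mathcal B_2(\mathsf{AG}^\infty))$ are PSPACE-hard.

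*Proof.* Let $\Box$ be the given operator and $\Diamond$ its dual. Successors inherit $\Box\alpha$. Moreover, $\Box\alpha\wedge\Diamond\beta$ implies that some reachable world satisfies $\alpha\wedge\beta$.

Let $Q_1x_1\dots Q_nx_n\psi$ be a closed quantified Boolean formula. Take new propositions $y_0,y_i^0,y_i^1$, and put $y_i=y_i^0\vee y_i^1$ for $i\ge1$. Let $\circ_i$ be $\wedge$ if $Q_i=\forall$, and $\vee$ otherwise. Let $\theta$ be the conjunction of $y_n\to\psi(\Box x_1,\dots,\Box x_n)$ and, for $1\le i\le n$,

$$\big(y_{i-1}\to(\Diamond y_i^0\circ_i\Diamond y_i^1)\big)\wedge(y_i^1\to\Box x_i)\wedge(y_i^0\to\Box\neg x_i)\wedge\neg(\Box x_i\wedge\Box\neg x_i).$$

The reduction outputs $\Diamond y_0\wedge\Box\theta$.

If the quantified formula is true, take the tree of partial assignments of a winning strategy and add a loop to each node. Let $y_0$ hold in the root, $y_i^a$ in the nodes of depth $i$ that assign $a$ to $x_i$, and $x_i$ in all nodes that assign 1 to it. Every path is eventually constant, so $\Box$ means "in all reachable worlds". Hence this is a model.

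Conversely, let $a\in\{0,1\}^i$. Suppose a world satisfies $\theta\wedge\Box\theta\wedge y_i$ and, for each $j\le i$, either $\Box x_j$ or $\Box\neg x_j$ according to $a_j$. Downward induction on $i$, using the two properties above, shows that $Q_{i+1}x_{i+1}\dots Q_nx_n\psi$ is true under $a$. Every model contains such a world for $i=0$. ∎

**Theorem 10.** For every base $C$, $\mathrm{SAT}(\mathcal B(C,\{\mathsf{AG},\mathsf{AF}^\infty,\mathsf{AG}^\infty\}))\in\mathrm{PSPACE}$.

*Proof.* Let $\varphi$ have length $n$, and rewrite it with $\mathsf{EF},\mathsf{EF}^\infty,\mathsf{EG}^\infty$ and negation. Let $\mathcal E$ be the set of subformulas of $\mathsf{EF}\varphi$ that begin with one of these operators. The *level* of a world is the set of members of $\mathcal E$ true in it. Levels can only shrink along edges. Call $S\subseteq\mathcal E$ *realizable* if it is the level of a world in some structure. We must decide whether some realizable set contains $\mathsf{EF}\varphi$.

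A *block* is a finite strongly connected graph $K$ whose vertices carry valuations. A single vertex without a loop is allowed. Given $S$, evaluate subformulas in the vertices of $K$ by reading a member of $\mathcal E$ as true exactly if it lies in $S$. Let $\mathrm{wit}_S(K)\subseteq\mathcal E$ consist of the formulas $\mathsf{EF}\alpha$ such that $\alpha$ holds in some vertex, and the fairness formulas witnessed by an infinite path of $K$.

We claim that $S$ is realizable if and only if

$$S=\mathrm{wit}_S(K)\cup S_1\cup\dots\cup S_r$$

for a block $K$ with $O(n^2)$ vertices and realizable sets $S_1,\dots,S_r\subsetneq S$, where $r\le|\mathcal E|$, and $r\ge1$ if $K$ has no edge. The claim gives a recursive algorithm of linear depth that uses polynomial space in each call.

Given such data, add edges from a vertex of $K$ to worlds of levels $S_1,\dots,S_r$ in disjoint structures. The result is serial. By induction on subformulas, all vertices of $K$ have level $S$.

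Conversely, let $S$ be realized in a finite structure (Theorem 1). Choose a strongly connected component $K$ of level $S$ from which no other component of level $S$ is reachable. The equation holds with the levels of the targets of the edges leaving $K$, and $|\mathcal E|$ of these suffice. It remains to shrink $K$ if it has an edge.

A *sample* of a non-empty set $Y$ of vertices is a non-empty subset on which the argument of each member of $\mathcal E$ takes the same set of truth values as on $Y$. Samples of size $O(n)$ exist. Arrange a sample of $K$ as a cycle, the *hub*, with a designated first and last vertex. For each $\mathsf{EG}^\infty\alpha\in\mathrm{wit}_S(K)$, choose a cycle of $K$ on which $\alpha$ always holds, and arrange a copy of a sample of it as a new cycle, a *petal*. Add an edge from the last vertex of the hub to each petal, and from each petal to the first vertex of the hub.

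An infinite path in this block either stays in one petal eventually or visits all hub vertices infinitely often. So it satisfies $\mathsf G^\infty\beta$ only if $\beta$ holds on a whole cycle of $K$. The petals preserve the witnessed $\mathsf{EG}^\infty$-formulas. Both in $K$ and in the new block, $\mathsf{EF}\beta$ and $\mathsf{EF}^\infty\beta$ are witnessed exactly if $\beta$ holds somewhere in $K$. Thus $\mathrm{wit}_S$ is unchanged. ∎

### 3.3 The AX fragment

Here neither of the previous bounds on model size is optimal. Grouping subformulas by their nesting level is a familiar device; see for instance [ALM09]. What we add is that a large layer of a model must be preceded by many other large layers.

**Theorem 11.** For every base $C$, each satisfiable formula of $\mathcal B(C,\mathsf{AX})$ of length $n\ge2$ has a model with at most $(n+1)2^{\sqrt{2n\log n}}$ worlds. The optimal model size of $\mathcal B(\mathsf{AX})$ is $2^{\Theta(\sqrt{n\log n})}$.

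*Proof.* Let $m_i$ be the number of occurrences of temporal operators in the scope of exactly $i-1$ others, and let $\Phi_i$ be the set of their arguments. Then $\sum_i m_i\le n$. Let $\Phi_0$ contain only the given formula.

From a model we extract disjoint layers $L_0,L_1,\dots$ of copies of worlds, starting with the root. For each $w\in L_{i-1}$ and each of the $m_i$ occurrences, select one successor of $w$. Take a witness for a true $\mathsf{EX}$, a counterexample for a false $\mathsf{AX}$, and any successor otherwise. Among selected worlds that agree on $\Phi_i$, put one representative into $L_i$ and redirect the edges to it. Give the worlds of the last layer loops. By backward induction, the worlds of $L_i$ keep their truth values on $\Phi_i$.

Put $\lambda_i=\log|L_i|$. Then $\lambda_0=0$, $\lambda_i\le m_i$ and $\lambda_i\le\lambda_{i-1}+\log n$. Hence for every $i$,

$$n\ \ge\ \sum_{j\ge0}\max\{0,\lambda_i-j\log n\}\ \ge\ \frac{\lambda_i^2}{2\log n}.$$

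This proves the upper bound.

For the lower bound we use the formulas of [Lüc15, Sect. 3.3], with branching degree equal to depth. Let $k$ be a power of two, and take $k$ groups of $\log k$ propositions. Let $\psi_i$ demand a successor for each of the $k$ values of group $i$, and contain $\ell\to\mathsf{AX}\ell$ for every literal $\ell$ of the earlier groups. The formula $\psi_1\wedge\mathsf{AX}(\psi_2\wedge\mathsf{AX}(\cdots\mathsf{AX}\psi_k))$ is satisfiable and has length $n=\Theta(k^2\log k)$. Every model contains all $k^k=2^{\Theta(\sqrt{n\log n})}$ valuations. ∎

### 3.4 The AF AX fragment with fairness

An $\mathsf{AF}$- or $\mathsf{EG}$-formula is *heavy* if its argument contains a temporal operator. A formula over $\{\mathsf{AX},\mathsf{AF},\mathsf{AF}^\infty\}$ is *$k$-tame* if its heavy subformulas are nested at most $k$ deep, and none of them lies in the scope of a fairness operator.

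**Theorem 12.** For every base $C$ and every fixed $k<\infty$, satisfiability of $k$-tame formulas is in PSPACE. In particular, this holds for

$$\mathcal B_k(C,\{\mathsf{AX},\mathsf{AF}\}),\qquad \mathcal B(C,\{\mathsf{AX},\mathsf{AF}^\infty\}),\qquad \mathcal B_2(C,\{\mathsf{AX},\mathsf{AF},\mathsf{AF}^\infty\}).$$

Like the algorithm in [Lüc15], ours searches for one witness path at a time. It bounds the recursion by a weight function and handles fairness by a greatest fixed point. We first set up the required notions for a $k$-tame formula $\varphi$ of length $n$.

**Labels.** The dual $\bar\chi$ of a proposition or Boolean combination $\chi$ is ${\sim}\chi$, where $\sim$ is a new negation sign. The dual of $QO\alpha$ is the dual operator applied to $\bar\alpha$, and $\bar{\bar\chi}=\chi$. Let $cl(\chi)=cl(\bar\chi)$ consist of the subformulas of $\chi$ and their duals. We work inside the set

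$$\mathrm{Cl}=cl(\varphi)\cup cl(\mathsf{EG}\top)\cup\{\mathsf{AF}\beta\mid\mathsf{AF}^\infty\beta\in cl(\varphi)\}.$$

A *label* is a set $H\subseteq\mathrm{Cl}$ with three properties:

- It contains no pair $p,{\sim}p$.
- If $\mathsf{EG}\alpha\in H$, then $\alpha\in H$.
- For each possibly negated Boolean combination in $H$, it contains $\alpha$ or $\bar\alpha$ for every argument $\alpha$, such that these choices make that formula true.

Every successor must satisfy

$$\mathrm{nx}(H)=\{\alpha\mid\mathsf{AX}\alpha\in H\}\cup\{\mathsf{AF}\alpha\in H\mid\alpha\notin H\}\cup\{\mathsf{AF}^\infty\alpha\mid\mathsf{AF}^\infty\alpha\in H\}.$$

**Goals and threads.** A *goal* is a pair $(\Gamma,e)$ of a set $\Gamma\subseteq\mathrm{Cl}$ and an $\mathsf{EG}$- or $\mathsf{EG}^\infty$-formula $e\in\mathrm{Cl}$. It is satisfiable if $\Gamma\cup\{e\}$ is. A *thread* for it is a finite or infinite sequence $H_0,H_1,\dots$ of labels that all contain $e$, with $\Gamma\subseteq H_0$ and $\mathrm{nx}(H_i)\subseteq H_{i+1}$. Its *side goals* at $H_i$ are

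- $(\mathrm{nx}(H_i)\cup\{\alpha\},\mathsf{EG}\top)$ for each $\mathsf{EX}\alpha\in H_i$, and
- $(\mathrm{nx}(H_i),e')$ for each $\mathsf{EG}$- or $\mathsf{EG}^\infty$-formula $e'\in H_i\setminus\{e\}$.

The *exit* of a finite thread ending in $H_m$ is the goal $(\mathrm{nx}(H_m),e)$. An infinite thread is *fair* if

- every $\mathsf{AF}$-formula is missing from infinitely many of the sets $\mathrm{nx}(H_i)$,
- for every $\mathsf{AF}^\infty\alpha$ occurring in a label, $\alpha\in H_i$ for infinitely many $i$, and
- if $e=\mathsf{EG}^\infty\alpha$, then $\alpha\in H_i$ for almost all $i$.

A *reset goal* is a goal $g=(B,e)$ in which $B$ contains only $\mathsf{AF}^\infty$-formulas. For such a goal put $g^+=(B\cup\{\mathsf{AF}\beta\mid\mathsf{AF}^\infty\beta\in B\},e)$.

**Weights.** Let $I$ be the union of the sets $cl(\beta)$, where $\beta$ ranges over the arguments of fairness operators in $\varphi$. Define

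$$\omega(\chi)=1+h(\chi)+\sum_{\alpha\text{ argument of }\chi}\omega(\alpha),\qquad \omega({\sim}\chi)=\omega(\chi).$$

Here $h(\chi)=\omega(cl(\alpha)\cup I)$ if $\chi$ is heavy with argument $\alpha$, and $h(\chi)=0$ otherwise. The weight of a set is the sum of the weights of its members.

The definition is not circular, because $I$ contains no heavy formula. Each level of heavy nesting multiplies the largest weight by $O(n^2)$. The weight of a goal $(\Gamma,e)$ is $\omega(\Gamma)+h(e)$. Fix a number $M=n^{O(k+1)}$ that exceeds the weight of every goal.

**Derivations.** Let $\mathcal R$ be a set of reset goals, and put $D_0(\mathcal R)=\emptyset$. A goal belongs to $D_{i+1}(\mathcal R)$ if it has a thread that is fair or has its exit in $\mathcal R$, and whose side goals all lie in $D_i(\mathcal R)$. Let $\mathcal S(\mathcal R)$ be the set of reset goals $g$ such that $g^+$ has a fair thread with all side goals in $D_M(\mathcal R)$. These sets are monotone in $\mathcal R$.

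**Lemma 13.** If $\mathcal R\subseteq\mathcal S(\mathcal R)$, then all goals in $\mathcal R\cup D_M(\mathcal R)$ are satisfiable.

*Proof.* Start with the thread that the definitions supply for the goal, and view its labels as a chain of worlds. Recursively, connect each world to the first worlds of fresh copies of the threads for its side goals. Connect the end of a finite thread with exit $g$ to a fresh copy of the fair thread for $g^+$. Let a proposition hold where it is labeled. The structure is serial, and every successor of a world labeled $H$ has a label containing $\mathrm{nx}(H)$.

The index $i$ of $D_i$ drops with each step into a side goal. Hence every path either stays on one fair thread eventually or passes infinitely many exits.

A labeled formula $\mathsf{AF}\alpha$ remains labeled along a path until $\alpha$ is labeled. In the first case this happens by fairness. In the second it happens because exits contain no $\mathsf{AF}$-formula. A labeled formula $\mathsf{AF}^\infty\alpha$ remains labeled forever. Then $\alpha$ is labeled infinitely often, either by fairness or because $\mathsf{AF}\alpha$ is labeled after every exit.

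The $\mathsf{EX}$-formulas are witnessed by side goals. An $\mathsf{EG}$- or $\mathsf{EG}^\infty$-formula is witnessed by the current thread or by the thread of its side goal, continued through at most one exit. By induction on formulas, every labeled formula is true. ∎

**Lemma 14.** Let $\mathcal R^*$ be the set of satisfiable reset goals. Every satisfiable goal lies in $D_M(\mathcal R^*)$, and $\mathcal R^*\subseteq\mathcal S(\mathcal R^*)$.

*Proof.* Let $(\Gamma,e)$ be satisfiable. Take a path $\pi$ that witnesses $e$ and starts in a world satisfying $\Gamma$. For a set $\Delta$ of formulas true in $\pi[i]$, let $\mathrm{unf}_i(\Delta)$ be its closure under the following rules:

- For each argument $\alpha$ of a possibly negated Boolean combination, add the true one of $\alpha,\bar\alpha$.
- For $\mathsf{EG}\alpha$, add $\alpha$.
- For $\mathsf{AF}\alpha$, add $\alpha$ if it is true in $\pi[i]$.

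Any set $H$ of true formulas that is closed under these rules is a label. Moreover, $\mathrm{nx}(H)$ holds in all successors of $\pi[i]$, so all side goals at $H$ are satisfiable. Put $K_0=\mathrm{unf}_0(\Gamma)$ and $K_{i+1}=\mathrm{unf}_{i+1}(\mathrm{nx}(K_i))$.

Define the *cost* $c_i(\chi)$ of a formula true in $\pi[i]$ as follows:

- $\omega(\chi)$, if $\chi$ begins with $\mathsf{AX}$, $\mathsf{EX}$ or $\mathsf{AF}^\infty$, or is a pending $\mathsf{AF}$-formula;
- $1+h(\chi)$, if $\chi$ begins with $\mathsf{EG}$ or $\mathsf{EG}^\infty$;
- $0$ otherwise.

Costs of sets are sums. Induction on $\chi$ gives $c_i(\mathrm{unf}_i(\{\chi\}))\le\omega(\chi)$, and thus $c_i(\mathrm{unf}_i(\Delta))\le\omega(\Delta)$. For a label $H$ as above we have $\omega(\mathrm{nx}(H))\le c_i(H)$. Consequently,

$$c_i(K_i)\le\omega(\Gamma)\quad\text{for all } i .$$

Also, every side goal at $H$ has weight strictly less than $c_i(H\setminus\{e\})$. Indeed, the formula that causes it contributes nothing to $\mathrm{nx}(H)$, and its cost exceeds the weight it adds to the goal.

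Let $\alpha$ be the argument of $e$, and let $P_i$ be the set of members of $cl(\alpha)\cup I$ true in $\pi[i]$. The labels $K_i\cup\{e\}\cup P_i$ are closed under the rules and form a thread, which we call the *full thread*. It is fair, since no $\mathsf{AF}$-formula stays pending forever on $\pi$, and arguments of fairness operators are labeled whenever they are true.

We now show by induction on $j$ that every satisfiable goal $(\Gamma,e)$ of weight less than $j$ lies in $D_j(\mathcal R^*)$.

If $e$ is heavy, take the full thread. Since $c_i(P_i)\le\omega(P_i)\le h(e)$, its side goals have weight less than $\omega(\Gamma)+h(e)$, and induction applies.

If $e$ is not heavy, take the labels $K_i\cup\mathrm{unf}_i(\{e\})$. Apart from $e$, the second set contains only propositional formulas. So all side goals have weight less than $\omega(\Gamma)$. It remains to find an exit.

Consider the members of $\mathrm{nx}(K_i)$ that do not begin with $\mathsf{AF}^\infty$. In the next step, each of them either stays as a pending $\mathsf{AF}$-formula or is replaced by formulas of smaller weight. Since none stays pending forever, their largest weight keeps dropping until none is left. Cut the thread at that point. Its exit is a satisfiable reset goal, which completes the induction.

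Finally, if $g\in\mathcal R^*$, then $g^+$ is satisfiable too. The side goals of its full thread are satisfiable, so they lie in $D_M(\mathcal R^*)$. Hence $g\in\mathcal S(\mathcal R^*)$. ∎

*Proof of Theorem 12.* By the two lemmas, $\mathcal R^*$ is the greatest fixed point of $\mathcal S$, and $\varphi$ is satisfiable if and only if $(\{\varphi\},\mathsf{EG}\top)\in D_M(\mathcal R^*)$.

To find a thread with side goals in $D_i(\mathcal R)$, we search the graph of those labels whose side goals lie in that set. We need either a path to an exit in $\mathcal R$, or a path to a cycle that meets $O(n)$ fairness conditions. By Savitch's theorem this takes polynomial space, apart from recursive queries to $D_i(\mathcal R)$ and $\mathcal R$.

The set $\mathcal R^*$ is never stored. Since $\mathsf{AF}^\infty$-formulas persist, whether $(B,e)\in\mathcal S(\mathcal R)$ depends only on the goals $(B',e')\in\mathcal R$ with $B'\supseteq B$. For given $B$ there are only $O(n)$ reset goals $(B,e)$. We start with all of them and repeatedly delete those that fail the test for $\mathcal S$. Queries with $B'=B$ are answered from the current list, and queries with $B'\supsetneq B$ by recursion. The goals that remain are exactly those of $\mathcal R^*$ with first component $B$.

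The total recursion depth is $O(nM)$, which is polynomial for fixed $k$. ∎

### 3.5 Hard fragments with fairness

**Theorem 15.** $\mathrm{SAT}(\mathcal B_2(T))$ is EXP-hard for $T=\{\mathsf{AG}^\infty,\mathsf{AX}\}$ and for $T=\{\mathsf{AG}^\infty,\mathsf{AF}\}$.

*Proof.* We map an instance $\rho(\vec x,s,\vec y)$ of CLOSED to $\mathsf{AG}^\infty\theta$ with $\theta$ flat. For $\ell\in\mathrm{Lit}(\vec x)$, let $\ell'$ be the corresponding literal of $\vec y$.

If $\mathsf{AG}^\infty\theta$ is satisfiable, then $\theta$ holds throughout some serial structure. To see this, take a finite model and a reachable strongly connected component without outgoing edges. Some path visits all its worlds infinitely often.

*Case 1: $\mathsf{AX}$.* Let

$$\theta=\rho\wedge\mathsf{EX}s\wedge\mathsf{EX}\neg s\wedge\bigwedge_\ell(\ell'\to\mathsf{AX}\ell).$$

If $\theta$ holds everywhere, the values of $\vec y$ form a closed set. Conversely, let $Z\neq\emptyset$ be closed. Take as worlds the triples $(u,\sigma,v)$ with $u,v\in Z$ that satisfy $\rho$, with edges to all triples $(v,\sigma',v')$. Then $\theta$ holds everywhere.

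*Case 2: $\mathsf{AF}$.* We use phase propositions $c_j$ for $j\in\mathbb Z_5$, and put $a_j=c_{j-1}\vee c_{j+1}$. Let $\theta$ say that $\rho$ holds, that exactly one $c_j$ holds, and that for all $j$ and $\ell$,

$$\begin{aligned}
c_j&\to\mathsf{EG}(a_j\to s)\wedge\mathsf{EG}(a_j\to\neg s),\\
c_j\wedge\ell'&\to\mathsf{AF}(a_j\wedge\ell),\\
a_j\wedge\mathsf{AF}(a_j\wedge\ell)&\to\ell .
\end{aligned}$$

Suppose $\theta$ holds everywhere. Let $w\models c_j$ and $\sigma\in\{0,1\}$. Follow the path given by the first line for $s=\sigma$. By the second line it has a first world $w'$ satisfying $a_j$, and the formulas $\mathsf{AF}(a_j\wedge\ell)$ issued in $w$ still hold there. By the third line, $\vec x$ in $w'$ equals $\vec y$ in $w$. As $w'\models\rho$, the values of $\vec y$ form a closed set.

Conversely, take the structure of Case 1 and add a phase, which changes by $+1$ or $-1$ along each edge. Both changes are always available. The first two lines clearly hold. For the third, consider a world of phase $j+1$ where $\ell$ is false. A path with phases $j+1,j+2,j+3,j+2,j+3,\dots$ never meets $a_j$ again, so $\mathsf{AF}(a_j\wedge\ell)$ is false. Phase $j-1$ is symmetric. ∎

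The next theorem shows that the depth bound two in Theorem 12 cannot be raised unless PSPACE = EXP.

**Theorem 16.** $\mathrm{SAT}(\mathcal B_3(\{\mathsf{AF},\mathsf{AF}^\infty\}))$ is EXP-hard.

*Proof.* Let $\rho$ be as in Lemma 3. We use two $n$-bit registers $\vec x^{\,0},\vec x^{\,1}$ and a proposition $b$. For $r,\sigma\in\{0,1\}$ put

$$\begin{aligned}
\mathrm{keep}_r&=\bigwedge_{\ell\in\mathrm{Lit}(\vec x^{\,r})}\ \bigwedge_{c\in\{b,\neg b\}}\big(\ell\leftrightarrow\mathsf{AF}(c\wedge\ell)\big),\\
\theta_{r,\sigma}&=[\vec x^{\,r}=\vec0]\vee\big(\rho(\vec x^{\,r},\sigma,\vec x^{\,1-r})\wedge\mathsf{EG}\,\mathrm{keep}_{1-r}\big),\\
\varphi&=[\vec x^{\,0}\ne\vec0]\wedge\mathsf{EG}\,\mathrm{keep}_0\wedge\bigwedge_{r,\sigma}\mathsf{AF}^\infty\theta_{r,\sigma}.
\end{aligned}$$

The formula $\mathrm{keep}_r$ is a variant of one in [Lüc15, Sect. 3.5]. Register $r$ is constant on any path where it always holds, because for each true literal one of the two $\mathsf{AF}$-formulas is pending.

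Given a model, let $Z$ be the set of non-zero $u$ such that, for some $r$, a reachable world satisfies $\mathsf{EG}\,\mathrm{keep}_r$ and holds $u$ in register $r$. This set is non-empty. The witnessing path meets $\theta_{r,0}$ and $\theta_{r,1}$, so $Z$ is closed.

Conversely, let $Z\ne\emptyset$ be closed. For each $u\in Z$ choose $v_0,v_1\in Z$ with $\rho(u,\sigma,v_\sigma)$. For each $r$, form a cycle $\mathrm{Cyc}(r,u)$ with positions $0,\dots,5$. On it, register $r$ always holds $u$, the other register holds $\vec0,\vec0,v_0,v_0,v_1,v_1$ in turn, and $b$ holds at the even positions. Give position $2+2\sigma$ one more successor, with the same registers and with $\neg b$. The only successor of this extra world is position 0 of $\mathrm{Cyc}(1-r,v_\sigma)$.

Now $b$ alternates along every edge. So $\mathrm{keep}_r$ holds in a world if all its successors preserve register $r$ and some path from it preserves that register forever. Hence $\mathrm{keep}_r$ holds throughout $\mathrm{Cyc}(r,u)$. Likewise, $\mathrm{keep}_{1-r}$ holds at position $2+2\sigma$ and in its extra successor.

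It follows that position $2+2\sigma$ satisfies $\theta_{r,\sigma}$, while position 0 satisfies $\theta_{1-r,0}$ and $\theta_{1-r,1}$. Every path either stays on one cycle eventually, or visits position 0 of cycles with both values of $r$ infinitely often. In both cases it meets all four formulas $\theta_{r,\sigma}$ infinitely often. So $\varphi$ holds on $\mathrm{Cyc}(0,u)$. ∎

## 4 Flat CTL

The path-shrinking argument of [Lüc15, Sect. 4] extends to fairness.

**Theorem 17.** For every base $C$, $\mathrm{SAT}(\mathcal B_1(C,\mathsf{TL}))\in\mathrm{NP}$.

*Proof.* Up to negation, every path formula in a flat formula of length $n$ has the form $\mathsf X\alpha$, $\alpha\mathsf U\beta$ or $\mathsf F^\infty\alpha$, with propositional arguments. In a model, choose paths from the root: a witness for each true $\mathsf E$-formula, a counterexample for each false $\mathsf A$-formula, and one arbitrary path.

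On each of them keep positions 0 and 1. For each $\alpha\mathsf U\beta$, also keep the first position satisfying $\beta\vee\neg\alpha$, if there is one. Append a non-empty cycle of $O(n)$ valuations that occur infinitely often on the path, including a witness for each true $\mathsf F^\infty\alpha$. This preserves the truth values of all path formulas.

Disjoint copies of these paths, joined at the root, form a model with $O(n^2)$ worlds and $O(n)$ paths from the root. Such a model can be guessed and checked in polynomial time. ∎

For flat $\mathsf{AF}$, the quadratic bound reserves a world for every pair of an $\mathsf{EG}$- and an $\mathsf{AF}$-formula. We show that pairs of short formulas can share their worlds. The random choice below is the one used to construct universal sets of vectors [KS73].

**Lemma 18.** Let $n\ge2$ and $r=\frac18\log n$. Let $\alpha$ be a propositional formula with $a$ variables. Let $\beta_1,\dots,\beta_m$, where $m\le n+1$, be propositional formulas with $b_1,\dots,b_m\le a$ variables, such that each $\alpha\wedge\beta_j$ is satisfiable. Then there is a set of at most

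$$|\{j\mid ab_j>r^2\}|+O(\sqrt n\log n)$$

valuations satisfying $\alpha$ such that each $\beta_j$ is true under one of them.

*Proof.* Choose valuations $\theta_j\models\alpha\wedge\beta_j$, and include $\theta_j$ whenever $ab_j>r^2$. Let $b$ be the largest of the remaining $b_j$. Then $ab\le r^2$ and $b\le r$.

The *pattern* of a remaining $j$ is the restriction of $\theta_j$ to the common variables of $\alpha$ and $\beta_j$. If $b=0$, there is only one pattern. Otherwise put $x=\sqrt{a/b}\ge1$, so that $bx\le r$. The number of patterns is at most

$$\sum_{i\le b}\binom ai2^i\le(2ex^2)^b\le2^{3xb}\le2^{3r}.$$

Extend each occurring pattern to an assignment of the variables of $\alpha$ that satisfies $\alpha$. Complete this assignment at random on all other variables, independently $\lceil2^r\ln(n+2)\rceil$ times. Each completion satisfies a given $\beta_j$ of that pattern with probability at least $2^{-r}$. So $\beta_j$ is missed with probability at most $1/(n+2)$, and some outcome misses none. We have used $O(2^{4r}\log n)=O(\sqrt n\log n)$ completions. ∎

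**Theorem 19.** For every base $C$, each satisfiable formula of $\mathcal B_1(C,\{\mathsf{AF},\mathsf{AX}\})$ of length $n$ has a model with $O(n^2/\log^2n)$ worlds.

*Proof.* Fix a model. It suffices to preserve the valuation of the root and those temporal subformulas, or their duals, that are true there. Among them let $\mathsf{EG}\alpha_i$ be the $\mathsf{EG}$-formulas, with $\alpha_0=\top$ added, and let $\mathsf{AF}\beta_j$ be the $\mathsf{AF}$-formulas. Every $\alpha_i\wedge\beta_j$ is satisfiable.

Let $a_i$ and $b_j$ be the numbers of variables of $\alpha_i$ and $\beta_j$. Then $\sum_i a_i\le n$ and $\sum_j b_j\le n$. Assume $b_1\ge b_2\ge\cdots$, and let $j(i)$ be the number of $j$ with $b_j>a_i$. Note that $j(i)\le j(0)$. Besides the root, the new model has three kinds of parts.

- The layer $L_0$ consists of copies of $O(n)$ successors of the root. It includes a witness for each $\mathsf{EX}$-formula and the second world of a witness path for each $\mathsf{EG}\alpha_i$.
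- For $1\le j\le j(0)$, the layer $L_j$ is given by Lemma 18. Its worlds satisfy $\beta_j$, and each $\alpha_i$ with $a_i<b_j$ holds in one of them.
- For each $i$, the non-empty chain $P_i$ is given by Lemma 18 and ends in a loop. Its worlds satisfy $\alpha_i$, and each $\beta_j$ with $j>j(i)$ holds in one of them.

Connect the root to all of $L_0$, each layer completely to the next, and all of $L_{j(i)}$ to the start of $P_i$.

Every path from the root passes $L_0,\dots,L_{j(i)}$ and then $P_i$, for some $i$. It therefore meets every $\beta_j$. For each $i$, one such path satisfies $\alpha_i$ throughout. The choice of $L_0$ preserves the $\mathsf{AX}$- and $\mathsf{EX}$-formulas.

Lemma 18 is applied $O(n)$ times, and each pair $(i,j)$ occurs in exactly one application. Hence the number of worlds is at most

$$O(n^{3/2}\log n)+|\{(i,j)\mid a_ib_j>r^2\}|\ \le\ O(n^{3/2}\log n)+\frac{n^2}{r^2}\ =\ O\!\Big(\frac{n^2}{\log^2n}\Big).\qquad∎$$

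## 5 Restricted Boolean clones

For bounded depth, lower bounds transfer to other bases by the method of [Lew79] and [Lüc15, Sect. 5]. That translation can grow exponentially with the depth, so Theorem 4 needs an additional argument.

**Theorem 20.** Let $\mathsf S_1\subseteq[C]$. If $k<\infty$ or $T=\{\mathsf{AF}\}$, then $\mathrm{SAT}(\mathcal B_k(T))$ reduces to $\mathrm{SAT}(\mathcal B_k(C,T))$.

*Proof.* Let $\varphi$ be in negation normal form, and let $p_0$ be a new proposition. The base $C\cup\{\top\}$ is functionally complete. Over it, $\neg,\wedge,\vee$ therefore have representations in which each argument occurs once [Lew79]. Substitute them in $\varphi$ to obtain $\varphi_1$.

Both $\bot$ and $\wedge$ are definable over $C$. If some function in $C$ maps the zero vector to 1, then $\top$ is definable too, and we are done. So assume that all of them map it to 0.

In $\varphi_1$, replace $\top$ by $p_0$, and conjoin $p_0$ to the whole formula and to every argument of a temporal operator. The result implies $\varphi$, since all temporal operators occur positively in $\varphi$. It is equivalent to $\varphi$ on structures where $p_0$ holds everywhere. This is a logspace reduction if $k<\infty$, and also if $x\wedge p_0$ has a representation with a single occurrence of $x$.

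It remains to treat $T=\{\mathsf{AF}\}$ and $k=\infty$. Some $f\in C$ is not monotone, so fixing all but one of its arguments yields $\neg x$. Substitute $y$ for the fixed ones and $\bot$ for the fixed zeros. We obtain a formula $g(x,y)$ over $C$, with one occurrence of $x$, such that $g(x,1)=\neg x$ and $g(0,0)=0$. Thus $g$ is $y\wedge\neg x$ or $x\oplus y$. In the first case, $g(g(x,p_0),p_0)$ is the required representation of $x\wedge p_0$.

In the second case $\vee\in[C]$. Let $\alpha$ be the disjunction of $p_0$ and all propositions of $\varphi_1$. Written as a balanced tree, it has polynomial length over $C$. Now replace $\top$ in $\varphi_1$ by $\tau=\mathsf{AF}\alpha$, and add no conjuncts. Again the result is equivalent to $\varphi$ if $p_0$ holds everywhere.

If $\tau$ is false in a world, then $\tau$ and all these propositions are false along some path from it. By induction, every formula over $C$, $\mathsf{AF}$, $\mathsf{EG}$ and these propositions is false wherever $\tau$ is false. So whenever the translation of a subformula of $\varphi$ is true in a world, $\tau$ is true there, and the representation of its outermost connective works as intended. By induction, the translation implies $\varphi$. ∎

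## 6 Summary and conclusion

**Theorem 21.** Let $\mathsf S_1\subseteq[C]$ and $\emptyset\ne T\subseteq\mathsf{TL}$. Then $\mathrm{SAT}(\mathcal B_k(C,T))$ is complete for the class shown below. The upper bounds hold for every base $C$.

| $T$ | $k\le1$ | $k=2$ | $3\le k<\infty$ | $k=\infty$ |
|---|---|---|---|---|
| $\{\mathsf{AX}\}$ | NP | NP | NP | PSPACE |
| $\{\mathsf{AX},\mathsf{AF}^\infty\}$ | NP | PSPACE | PSPACE | PSPACE |
| subsets of $\{\mathsf{AG},\mathsf{AF}^\infty,\mathsf{AG}^\infty\}$ | NP | PSPACE | PSPACE | PSPACE |
| $\{\mathsf{AF}\}$, $\{\mathsf{AF},\mathsf{AX}\}$ | NP | PSPACE | PSPACE | EXP |
| $\{\mathsf{AF},\mathsf{AF}^\infty\}$, $\{\mathsf{AF},\mathsf{AF}^\infty,\mathsf{AX}\}$ | NP | PSPACE | EXP | EXP |
| all others | NP | EXP | EXP | EXP |

*Proof.* Membership in NP follows from Theorems 2(2) and 17, membership in PSPACE from Theorems 10 and 12, and membership in EXP from Theorem 1.

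Theorem 2(3) gives NP-hardness and the last entry of the first row. For the remaining lower bounds, Theorem 20 lets us assume the standard base. PSPACE-hardness at depth two follows from Theorems 2(1) and 9. The EXP entries of the fourth and fifth rows follow from Theorems 4 and 16.

A set in the last row contains $\mathsf{AU}$ or $\mathsf{AR}$, or it meets both $\{\mathsf{AG},\mathsf{AG}^\infty\}$ and $\{\mathsf{AX},\mathsf{AF}\}$. These cases are covered by Theorems 2(1) and 15. ∎

**Theorem 22.** The optimal model size of $\mathcal B(\mathsf{AX})$ is $2^{\Theta(\sqrt{n\log n})}$. If $\mathsf S_1\subseteq[C]$, then the optimal model size of $\mathcal B_1(C,\mathsf{AF})$ and of $\mathcal B_1(C,\{\mathsf{AF},\mathsf{AX}\})$ is $\Theta(n^2/\log^2n)$. The upper bounds hold for every base.

*Proof.* Combine Theorems 11 and 19 with the lower bound $\Omega(n^2/\log^2n)$ for flat $\mathsf{AF}$ over such bases [Lüc15, Sects. 4 and 5]. ∎

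**Conclusion.** Assume PSPACE ≠ EXP. Then $\{\mathsf{AX}\}$ and $\{\mathsf{AG}\}$, which correspond to the modal logics KD and S4, are the only non-empty operator sets of CTL whose satisfiability problem at unbounded depth is in PSPACE. Moreover, depth two is not a universal threshold. The set $\{\mathsf{AF},\mathsf{AF}^\infty\}$ reaches its full complexity at depth three, and $\{\mathsf{AF}\}$ reaches it at no fixed depth.

We leave open whether the lower bound of Theorem 11 holds for every base that can express $x\wedge\neg y$.

## References

[ALM09] A. Achilleos, M. Lampis, V. Mitsou. *Parameterized modal satisfiability.* arXiv:0912.4941.

[BCGM26] N. Bezhanishvili, B. ten Cate, A. Ganguly, A. Meier. *Modal fragments.* arXiv:2603.05055.

[CKS81] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. *Alternation.* J. ACM 28 (1981).

[EH85] E. A. Emerson, J. Y. Halpern. *Decision procedures and expressiveness in the temporal logic of branching time.* J. Comput. Syst. Sci. 30 (1985).

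[EH86] E. A. Emerson, J. Y. Halpern. *"Sometimes" and "not never" revisited: on branching versus linear time temporal logic.* J. ACM 33 (1986).

[FL79] M. J. Fischer, R. E. Ladner. *Propositional dynamic logic of regular programs.* J. Comput. Syst. Sci. 18 (1979).

[FLL13] O. Friedmann, M. Latte, M. Lange. *Satisfiability games for branching-time logics.* Log. Methods Comput. Sci. 9(4:5) (2013).

[HSS10] E. Hemaspaandra, H. Schnoor, I. Schnoor. *Generalized modal satisfiability.* J. Comput. Syst. Sci. 76 (2010).

[KS73] D. J. Kleitman, J. Spencer. *Families of k-independent sets.* Discrete Math. 6 (1973).

[Lad77] R. E. Ladner. *The computational complexity of provability in systems of modal propositional logic.* SIAM J. Comput. 6 (1977).

[Lew79] H. R. Lewis. *Satisfiability problems for propositional calculi.* Math. Systems Theory 13 (1979).

[Lüc15] M. Lück. *Quirky quantifiers: optimal models and complexity of Computation Tree Logic.* arXiv:1510.08786.

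[MMTV09] A. Meier, M. Mundhenk, M. Thomas, H. Vollmer. *The complexity of satisfiability for fragments of CTL and CTL\*.* Int. J. Found. Comput. Sci. 20 (2009).

[SM73] L. J. Stockmeyer, A. R. Meyer. *Word problems requiring exponential time.* STOC 1973.

[Web09] V. Weber. *On the complexity of branching-time logics.* CSL 2009; arXiv:0906.2521.
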